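# Peer Denoising: Oracle Forecasts from an Exact Factor Model Hidden in a Large Panel

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies forecasting when an unknown subset of $n$ out of $N$ predictors follows a factor model. The other predictors may be nonstationary and may depend on the factors in any way. The main requirement is that each idiosyncratic shock in the subset has light tails and cannot be predicted from the rest of the panel. We propose a recursive forecast, peer denoising (PD), which first predicts the predictors from one another and only then uses the target. With a fixed number of factors that are pervasive within the subset, a bounded target, and polynomially bounded moments, its excess mean squared error over $T$ periods is $O(1/n+\log(NT)/T)$. If $n\to\infty$ and $n\log(NT)/T\to0$, it matches, with leading constant one, the generalized least squares forecast that knows the subset and all parameters. The rate and the constant are minimax optimal, already with one factor, when $n\le N^\nu$ for some $\nu<1$ and $T$ is polynomial in $N$. PD takes exponential time, and under the bipartite planted clique conjecture no polynomial-time forecast has the same guarantee. If the other predictors may share the idiosyncratic shocks, every forecast can lose a factor $\exp(c\sqrt{\log N})$.

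**JEL codes:** C22, C38, C53, C55

**Keywords:** Forecasting, Weak Factors, Irrelevant Predictors, Persistence, Oracle Inequality

## 1 Introduction

Principal component analysis (PCA) is the standard way to turn a large panel of predictors into a forecast (Stock and Watson, 2002; Bai and Ng, 2006). Its theory asks every series in the panel to follow the factor model. Panels are seldom assembled so carefully, and adding series can make a forecast worse (Boivin and Ng, 2006). Huang, Jiang, Li, Tong, and Zhou (2022) respond with scaled PCA (sPCA), which multiplies each predictor by its slope on the target so that useless predictors fade out. In their model, $n\asymp N^\nu$ of the $N$ predictors load on the factors and the rest are independent noise.

Their analysis leaves three gaps. When informative predictors are too scarce, their consistency condition fails. When PCA and sPCA converge at the same rate, neither dominates, because neither uses the efficient weights. And persistent predictors can break both methods, which the authors pose as an open problem. One question lies behind all three: how much accuracy must a forecaster lose by not knowing which predictors to trust?

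In this paper, we show that the loss can be zero to first order, even when the untrustworthy predictors follow no model. They may have unit roots, breaks, infinite variances, or any number of factors of their own. They may also be distorted copies of the true factors that predict the target better, one at a time, than any clean predictor does. We require only that they do not reveal the current idiosyncratic shocks of the $n$ clean predictors.

Our forecast, peer denoising (PD), has two steps. First, candidate factor models compete to predict each predictor from the others, and each candidate is scored only on the series that it claims to describe. Second, the target selects a short regression on the fitted series. Describing the right factor model takes about $n\log N$ bits. The first step spreads this cost over the $n$ clean series, so the target needs to supply only about $\log N$ bits.

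Theoretically, we prove a finite-sample bound against the generalized least squares (GLS) forecast that knows the clean predictors and all their parameters. Consider a fixed number of factors that are pervasive among the clean predictors, light-tailed shocks, a bounded target, and polynomially bounded moments. The excess mean squared forecast error (MSFE) of PD is then $O(1/n+\log(NT)/T)$. It is at most $1+o(1)$ times the GLS error when $n\to\infty$ and $n\log(NT)=o(T)$. Magnitudes enter only through a logarithm, so integrated irrelevant factors do not affect the rate. Integrated idiosyncratic errors are covered too, in general at a slower rate.

We also establish three limits. First, when $n\le N^\nu$ with $\nu<1$ and $T$ is polynomial in $N$, no forecast improves the rate, the constant, or the order of the threshold $n\log N\asymp T$ in the worst case. Second, the restriction on the shocks cannot be dropped. Third, PD takes exponential time, and under a standard conjecture polynomial-time forecasts cannot guarantee a power of $T$ better than $T^{-1/2}$. PD is therefore a theoretical benchmark, and we report no empirical application.

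Three lines of work are closest to ours.

- Supervised factor methods include Bair, Hastie, Paul, and Tibshirani (2006), Bai and Ng (2008), Kelly and Pruitt (2015), Giglio, Xiu, and Zhang (2023), Gao and Tsay (2025), and Hounyo and Li (2026). Several allow the factors to be pervasive only on a subset, but their guarantees impose a factor model on the whole panel. Bai and Ng (2004) and Hamilton, Ma, and Xi (2026) handle nonstationary panels by transforming each series before PCA.
- Aggregation methods need no model for bounded predictors (Kivinen and Warmuth, 1997; Gerchinovitz, 2013). Their bounds add a term of order $\min\{n\log N/T,\sqrt{\log N/T}\}$, which is negligible against $1/n$ only if $n^2\log N=o(T)$. We replace $n^2$ by $n$.
- List-decodable mean estimation allows a majority of arbitrary observations (Charikar, Steinhardt, and Valiant, 2017; Diakonikolas, Kane, and Stewart, 2018; Chen, Compton, Kane, and Li, 2025). It corresponds to in-sample estimation of one factor with equal loadings. To our knowledge, these results lose at least a power of $N/n$ in the error or in the required number of clean series.

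The scoring of a candidate on its own series comes from the specialist framework of Freund, Schapire, Singer, and Warmuth (1997), which Koolen, Adamskiy, and Warmuth (2012) apply to subsets of prediction tasks. We add the use of predictors as the tasks, an update that is insensitive to magnitudes, and a correction that transfers the exact GLS constant to the target.

Section 2 presents PD and its guarantees. Section 3 gives the three limits, and Section 4 concludes. The Appendix contains the proofs.

## 2 Methodology

### 2.1 PD Method

We observe predictors $X_t=(X_{1,t},\dots,X_{N,t})'$ for $t=1-p,\dots,T$ and a target $y_{t+1}$ for $t=1,\dots,T$. For an unknown set $S$ of $n$ predictors,

$$X_{i,t}=a_i'Z_{i,t}+\lambda_i'f_t+e_{i,t},\qquad i\in S, \tag{1}$$

$$y_{t+1}=\mu_t+\epsilon_{t+1},\qquad \mu_t=\alpha+\beta'f_t. \tag{2}$$

Here $f_t\in\mathbb R^r$ is latent, $Z_{i,t}=(1,X_{i,t-1},\dots,X_{i,t-p})'$, and $S$ and the parameters are nonrandom. Directions of $f_t$ orthogonal to $\beta$ are the irrelevant factors. No equation is imposed outside $S$. The design of Huang et al. (2022) has $p=0$ and pure noise outside $S$.

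A forecast $\widehat y_{t+1}$ may use the predictors and targets dated $t$ or earlier, and independent randomization. We evaluate it out of sample by the excess MSFE

$$\mathcal R=\frac1T\sum_{t=1}^TE(\widehat y_{t+1}-\mu_t)^2 .$$

Slopes on the target cannot identify the clean predictors here. Let $\mu_t=f_t$ and $X_{i,t}=f_t+e_{i,t}$ on $S$. Let the rest of the panel consist of many copies of $f_t+z_{j,t}$ for $j=1,\dots,k$, where all the underlying variables are independent standard normal. Every predictor has population slope $1/2$, so population sPCA coincides with PCA. As the copies multiply, the first $k$ components leave an excess MSFE of $1/(k+1)$, while the average over $S$ leaves $1/n$.

We need some notation. Let $|\cdot|$ be the Euclidean norm and $[x]_B=\max\{-B,\min(x,B)\}$. A dyadic number has the form $j/2^l$ for integers $j$ and $l\ge0$. Fix a prefix-free binary code for finite lists of dyadic numbers in which each entry takes $O(1+l+\log(1+|j|))$ bits. An object described by such a list has prior weight $\pi_0=2^{-\text{code length}}$. These weights sum to at most one.

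The inputs of PD are the lag order $p$ and a truncation level $B\ge1$.

**Step 1: Predict the predictors.** Carry out this step separately for each integer $K$ with $16\le K\le N$, and put $\gamma=1/K$. Assign the predictors independently, once and for all, to groups $I_0,I_1,\dots,I_K$. Each of $I_1,\dots,I_K$ has probability $K^{-2}$, and $I_0$ has probability $1-1/K$.

A *candidate* $\theta$ consists of a set $S_\theta$ of predictors, a dimension $r_\theta$, dyadic vectors $\bar a_i\in\mathbb R^{p+1}$ and $b_i\in\mathbb R^{r_\theta}$ for $i\in S_\theta$, and diagonal zero-one matrices $D_1,\dots,D_K$ of order $r_\theta$. Its weight $\pi(\theta)$ starts at $\pi_0(\theta)$ and is carried from one period to the next. In period $t$, each candidate first estimates the factors from group $I_0$:

$$\widetilde f^{\,\theta}_{1,t}=\sum_{i\in S_\theta\cap I_0}b_i\,(X_{i,t}-\bar a_i'Z_{i,t}). \tag{3}$$

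Then, for $k=1,\dots,K$, visit the predictors $i\in I_k$ one at a time. The candidates with $i\in S_\theta$ are *awake* and propose the value $\xi^\theta_{i,t}=\bar a_i'Z_{i,t}+b_i'\widetilde f^{\,\theta}_{k,t}$. The fitted value $\widehat X_{i,t}$ is the smallest solution of

$$\sum_{\theta\text{ awake}}\pi(\theta)\,s^\theta_{i,t}=0,\qquad s^\theta_{i,t}=\big[\xi^\theta_{i,t}-\widehat X_{i,t}\big]_1 . \tag{4}$$

It exists because the sum is continuous and monotone in $\widehat X_{i,t}$, with limits of opposite signs. Next, multiply the weight of each awake candidate by

$$\exp\Big\{\gamma s^\theta_{i,t}(X_{i,t}-\widehat X_{i,t})-\tfrac\gamma2(s^\theta_{i,t})^2\Big\}, \tag{5}$$

and rescale the awake weights so that their total is unchanged. The other weights do not move. After group $I_k$, each candidate corrects its factor estimate:

$$\widetilde f^{\,\theta}_{k+1,t}=\widetilde f^{\,\theta}_{k,t}-\tfrac12D_k\sum_{i\in S_\theta\cap I_k}b_i\,s^\theta_{i,t}. \tag{6}$$

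**Step 2: Predict the target.** A *regression* $\phi_t$ is a finite linear combination, with dyadic coefficients, of a constant, the period-$t$ fitted values from Step 1, and current and lagged predictors. Lags that precede the sample are set to zero. The forecast $\widehat y_{t+1}$ is the average of $[\phi_t]_B$ over all regressions, with weights proportional to

$$\pi_0(\phi)\exp\Big\{-\frac1{8B^2}\sum_{u<t}\big([y_{u+1}]_B-[\phi_u]_B\big)^2\Big\}. \tag{7}$$

Because the true candidate sleeps outside $S$, the other predictors cannot reduce its weight. The clipping in (4) protects the update from proposals of very large magnitude. The correction (6) is needed for the sharp constant. Without it, the fitted values might beat GLS on the irrelevant factors and lose to it on the relevant one. The correction lets a candidate absorb any such advantage.

### 2.2 Assumptions

Let $(\mathscr F_t)$ be a filtration to which $X_t$, $f_t$, and $y_t$ are adapted. Let $\mathscr G_{i,t}$ be generated by $\mathscr F_{t-1}$, $f_t$, and all $X_{j,t}$ with $j\ne i$.

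**Assumption 1:** For $i\in S$ and $|u|\le1$, $E[\exp(ue_{i,t})\mid\mathscr G_{i,t}]\le\exp(u^2/2)$. Moreover, $Ee_{i,t}^2\le\sigma_i^2$ for constants $\sigma_i\in[\underline\sigma,1]$, where $\underline\sigma>0$.

**Assumption 2:** $Ey_{t+1}^2<\infty$ and $E(\epsilon_{t+1}\mid\mathscr F_t)=0$.

**Assumption 3:** Let $H=\sum_{i\in S}\lambda_i\lambda_i'/\sigma_i^2$. For some $M\ge N+T+B$, we have $H\succeq M^{-2}I$, and for all $i\in S$ and all $t$,

$$|a_i|,\ |\lambda_i|,\ |\alpha|,\ |\beta|\le M,\qquad E|f_t|^2,\ EX_{i,t}^2\le M^2 .$$

Assumption 1 implies that $e_{i,t}$ has mean zero given the past, the factors, and the rest of the current panel. The factor model on $S$ is thus exact. The assumption holds for centered shocks with uniformly subexponential tails that are mutually independent and independent of everything else, once the predictors are divided by a large enough constant. We treat that constant as known. This tail condition is stronger than the eight moments used by Huang et al. (2022), but it allows stochastic volatility and feedback from past shocks to other predictors.

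Assumption 3 matters only through $\log M$. It allows factors and predictors whose variances grow like any power of $T$. We assume neither stationarity nor mixing.

### 2.3 Forecasting Performance

Define

$$\omega=\beta'H^{-1}\beta,\qquad h=\max_{i\in S}\frac{\lambda_i'H^{-1}\lambda_i}{\sigma_i^2},\qquad \delta=\frac{n\log M}{T},\qquad \tau^2=\frac1T\sum_{t=1}^TE(|y_{t+1}|-B)_+^2 .$$

When the $\sigma_i^2$ are the true variances, $\omega$ is the excess MSFE of the GLS forecast that knows $S$ and all parameters. The number $h\in[1/n,1]$ is the largest leverage. The truncation error $\tau$ vanishes if $|y_{t+1}|\le B$. Our main result is the following.

**Proposition 1.** *Under Assumptions 1–3, the PD forecast satisfies*

$$\sqrt{\mathcal R}\ \le\ \sqrt\omega+C\sqrt{(\omega+B^2h)\,(h^{1/4}+\delta^{1/3}+\delta)}+3\tau, \tag{8}$$

*where $C$ depends only on $r$, $p$, and $\underline\sigma$.*

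Three features of (8) deserve comment. First, the coefficient on $\sqrt\omega$ is one, and the predictors outside $S$ enter only through the logarithm of their number. Second, PD does not know $S$, $r$, $M$, or the variances, so (8) holds for the best set $S$ that satisfies the assumptions. Third, the bound needs no eigenvalue gap, no minimum size for an individual loading, and no separation between clean and other predictors. The factors may have different strengths.

#### 2.3.1 Weak Factors

Now let the factors be pervasive within $S$, as in Huang et al. (2022). They are weak in the full panel when $n=o(N)$.

**Corollary 1.** *Let Assumptions 1–3 hold with $r$, $p$, $\underline\sigma$, and $\beta\ne0$ fixed and with $M$ polynomial in $NT$. Suppose that the $|\lambda_i|$ are bounded and that the smallest eigenvalue of $H/n$ is bounded away from zero.*

1. *If $|y_{t+1}|\le B$ for a fixed $B$, then*
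$$\mathcal R=O\Big(\frac1n+\frac{\log(NT)}T\Big).$$
*If also $n\to\infty$ and $n\log(NT)/T\to0$, then $\mathcal R\le(1+o(1))\,\omega$.*

2. *Suppose instead that the targets are uniformly sub-Gaussian, $n\asymp N^\nu$, and $T\asymp N^\eta$, with $\nu\in(0,1]$ and $\eta>0$. Take $B=\log N$. Then the same rate holds with an extra factor $(\log N)^2$, and $\mathcal R\le(1+o(1))\,\omega$ whenever $\nu<\eta$.*

This follows from (8), because $\omega\asymp h\asymp1/n$ and, in the second part, $\tau$ is smaller than every power of $1/N$.

Under these conditions PD is consistent in all four regions of Figure 1 in Huang et al. (2022). This includes their Region I, where their consistency condition for sPCA fails. In their Region IV, PCA and sPCA act like weighted least squares with two different sets of weights. By the Gauss–Markov theorem, no such weighting has a variance below $\omega$, and PD attains $\omega$ when $\nu<\eta$.

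#### 2.3.2 Persistent Errors

Proposition 1 already allows persistence in the factors and in the predictors outside $S$. It also allows autoregressive idiosyncratic components. If the component of predictor $i$ has root $\rho_i\in[-1,1]$, then (1) holds with $p=1$, factors $(f_t',f_{t-1}')'$, and loadings $(\lambda_i',-\rho_i\lambda_i')'$. Corollary 1 applies if the roots vary enough for these stacked loadings to meet its eigenvalue condition.

The next result covers common roots and fractional integration at a slower rate. It uses only Step 2. Let $\Delta$ denote the first difference and let $e_t=(e_{i,t})_{i\in S}$.

**Proposition 2.** *Let (1) hold with $p=0$, and let Assumptions 2 and 3 hold with $\sigma_i=1$. In place of Assumption 1, suppose that for an integer $D\ge1$ and a constant $C_0$,*

$$E[(\Delta^De_t)(\Delta^De_t)']\preceq C_0I\quad(t>D),\qquad E\Big(\sum_{l=1}^k\beta'f_{t-l}\Big)^2\le C_0k\quad(k<t),\qquad \omega\le \frac{C_0}{n} .$$

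*Then, for a constant $C$ that depends only on $r$, $D$, and $C_0$,*

$$\mathcal R\le CB^2\Big\{n^{-1/(2D+1)}+\Big(\frac{\log M}T\Big)^{1/(2D+3)}\Big\}+C\tau^2 .$$

The first condition allows independent errors that are unit-root, local-to-unity, or fractionally integrated of any orders in $[0,D]$. The second asks the relevant factor to have short memory. This is the case that Huang et al. (2022) single out, in which persistence comes from the errors or the irrelevant factors. The predictors outside $S$ are entirely unrestricted here, and PD does not need to know $D$. We do not claim that this rate is optimal.

## 3 Limits of Forecasting

### 3.1 Minimax Optimality

Fix $\lambda\in[n^{-1/2},1]$. Let $\mathcal C$ be the class of laws that satisfy Assumptions 1 and 2 for some set $S$ of size $n$, with

$$r=1,\quad p=0,\quad a_i=\alpha=0,\quad \beta=\sigma_i=1,\quad\lambda_i=\lambda,\quad|y_{t+1}|\le1 .$$

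In this class, $\omega=1/(n\lambda^2)$ and $h=1/n\le\omega$. Let $\mathcal R^*$ be the infimum, over all forecasts, of the supremum of $\mathcal R$ over $\mathcal C$.

**Proposition 3.** *Fix $\nu\in(0,1)$. There is a constant $c>0$, depending only on $\nu$, such that for all large $N$, all $n\le N^\nu$, and all $T$,*

$$\mathcal R^*\ge\max\Big\{\frac{\omega}{1+10\omega},\ c\min\Big(1,\ \omega\,\frac{n\log N}T\Big)\Big\}.$$

Suppose in addition that $\log T=O(\log N)$. Propositions 1 and 3 then give

$$\mathcal R^*\asymp\min\Big\{1,\ \omega\Big(1+\frac{n\log N}T\Big)\Big\}.$$

If also $\omega\to0$, then $\mathcal R^*/\omega\to1$ when $n\log N/T\to0$, and $\mathcal R^*/\omega\to\infty$ when $n\log N/T\to\infty$. PD with $B=1$ attains both the rate and the constant.

### 3.2 Shared Shocks

It might seem enough for the shocks to be independent within $S$, regardless of their relation to the other predictors. It is not enough, even for Gaussian data that are independent over time.

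**Proposition 4.** *For an integer $m\ge4$, let $q=2^m$, $n=T=q^{2m}$, and $N=q^{3m+1}$. There is a finite family of laws, under which $(X_t,f_t,y_{t+1})$ is i.i.d. Gaussian, with the following properties.*

1. *Under each law, $X_{i,t}=f_t+e_{i,t}$ on a set $S$ of size $n$, and $y_{t+1}=f_t+\epsilon_{t+1}$. The variance of $f_t$ lies in $[1,2]$. The shocks $e_{i,t}$ and $\epsilon_{t+1}$ are independent standard normal and independent of the factor, and Assumption 2 holds.*

2. *Every forecast has, under at least one of these laws,*
$$\mathcal R\ge\frac{q}{8T}\ge\frac{2^{\frac12\sqrt{\log_2N}}}{8T}.$$

Here $\omega=1/T$ and $N\le T^2$. Under Assumption 1, Proposition 1 with $B=\log T$ would give $\mathcal R=O((\log T)^3/T)$. The assumption fails only because the predictors outside $S$ are correlated with the shocks, and the resulting loss exceeds every power of $\log T$. Canonne, Hopkins, Li, Liu, and Narayanan (2023) find a related separation between oblivious and adaptive contamination in mean testing.

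### 3.3 Computation

As defined, PD sums over countably many candidates and regressions. The proof of Proposition 1 uses only those with codes of length $O(N\log M)$. Given bounds on $r$, $1/\underline\sigma$, and $M$, the rest can be discarded, which yields a finite algorithm with exponential running time.

The bipartite planted clique conjecture (Brennan and Bresler, 2020) concerns an $m_1\times m_2$ matrix of independent random signs, where $m_1$ and $m_2$ are polynomial in each other. Under the alternative, a random $k_1\times k_2$ submatrix is set to one. The conjecture implies that, if $k_1=o(\sqrt{m_1})$ and $k_2=o(\sqrt{m_2})$, no randomized polynomial-time test has both error probabilities tending to zero.

**Proposition 5.** *Assume this conjecture, and consider $\mathcal C$ with $\lambda=1$, $n=T$, and $N=T^3$. For every $\varepsilon\in(0,1/2)$, no randomized polynomial-time forecast satisfies $\sup_{\mathcal C}\mathcal R\le T^{-1/2-\varepsilon}$ for all large $T$.*

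On the same class, PD has $\mathcal R=O(\log T/T)$. Under the conjecture, no polynomial-time rule for scaling, screening, or penalizing the predictors can therefore reproduce Proposition 1.

## 4 Conclusion

This paper measures the cost of not knowing which predictors follow the factor model. When the clean predictors have light-tailed shocks that the rest of the panel cannot predict, the cost is of order $\log(NT)/T$ in the bounded-target design of Corollary 1, however the other predictors behave. It vanishes relative to the GLS error when $n\to\infty$ and $n\log(NT)=o(T)$. The gain comes from letting the predictors supervise one another before the target is used.

Two questions remain open. One is the exact minimax rate when shocks may be shared. The other is which restrictions on the remaining predictors allow the GLS error to be reached in polynomial time.

## Appendix: Proofs

For a sequence $U=(U_t)_{t=1}^T$ of random vectors, write $\|U\|^2=T^{-1}\sum_tE|U_t|^2$, and let $\langle\cdot,\cdot\rangle$ be the corresponding inner product. These expectations are conditional on the random groups of Step 1, which are independent of the data. Put $L=\log M\ge1$.

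### A.1 Three Lemmas

**Lemma 1.** *Let Assumptions 1 and 3 hold. Fix $K$, the groups, and a candidate $\theta$ with $S_\theta\subseteq S$. Put $s_{i,t}=s_{i,t}^\theta$ and $v_{i,t}=\xi^\theta_{i,t}-a_i'Z_{i,t}-\lambda_i'f_t$. Then*

$$\sum_{i\in S_\theta\setminus I_0}\Big(\tfrac12\|s_i\|^2-\langle s_i,v_i\rangle-2\gamma\|v_i\|^2\Big)\le\frac{\log(1/\pi_0(\theta))}{\gamma T}.$$

*Proof.* Consider a visit $(i,t)$ at which $\theta$ is awake, and drop the subscripts. Write $s_*$ for $s^\theta$. Let $s$ be the corresponding quantity for a candidate drawn from the normalized awake weights, and let $E_\pi$ be the expectation over this draw. Then $|s|\le1$, and $E_\pi s=0$ by (4). The weights before the update, all proposals, $\widehat X$, and $v$ are $\mathscr G_{i,t}$-measurable.

The update raises $\log\pi(\theta)$ by $\Gamma(X-\widehat X)$, where

$$\Gamma(x)=-\log E_\pi\exp\big\{\gamma(s-s_*)x-\tfrac\gamma2(s^2-s_*^2)\big\}.$$

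We have $X-\widehat X=(\xi^\theta-\widehat X)-v+e$. If $\xi^\theta-\widehat X>1$, then $s_*=1\ge s$ and $\Gamma$ is nondecreasing. If $\xi^\theta-\widehat X<-1$, then $s_*=-1\le s$ and $\Gamma$ is nonincreasing. Otherwise $\xi^\theta-\widehat X=s_*$. In every case,

$$\Gamma(X-\widehat X)\ge\Gamma(d+e),\qquad d=s_*-v .$$

The right side is integrable, since $|\Gamma(x)|\le\gamma(2|x|+1)$ and $v$ is square integrable. Jensen's inequality and Assumption 1 give

$$E[\Gamma(d+e)\mid\mathscr G_{i,t}]\ge\gamma s_*d-\tfrac\gamma2s_*^2-\log E_\pi \exp(z),\qquad z=\gamma sd-\tfrac12\gamma(1-\gamma)s^2 .$$

If $|v|\le1$, then $|z|\le\frac52\gamma|s|\le1$. Using $\exp(z)\le1+z+z^2$ and $\gamma\le1/16$,

$$E_\pi \exp(z)\le1-\gamma\big(\tfrac12-\tfrac{27}4\gamma\big)E_\pi s^2\le1 .$$

If $|v|>1$, Hoeffding's lemma gives $\log E_\pi \exp(z)\le\gamma^2d^2/2\le2\gamma^2v^2$. In both cases,

$$E[\Gamma(d+e)\mid\mathscr G_{i,t}]\ge\gamma\big(\tfrac12s_*^2-s_*v-2\gamma v^2\big).$$

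The total weight never exceeds one, and $\pi(\theta)$ is unchanged while $\theta$ sleeps. The increments of $\log\pi(\theta)$ therefore sum to at most $\log(1/\pi_0(\theta))$. Take expectations and divide by $\gamma T$. ∎

The next lemma is a form of volume sampling (see Dereziński and Warmuth, 2017).

**Lemma 2.** *Let $\Lambda$ have $r$ columns and rows $b_i'$, with $G=\Lambda'\Lambda$ invertible. Draw a set $J$ of $r$ rows with probability $\det(\Lambda_J)^2/\det G$, and put $c_J=(\Lambda_J')^{-1}\beta$. Then $P(i\in J)=b_i'G^{-1}b_i$, and for every vector $z$,*

$$E(c_J'z_J)^2\le\beta'G^{-1}\beta\,|z|^2 .$$

*Proof.* By the Cauchy–Binet formula, the probabilities sum to one and

$$P(i\notin J)=\det(G-b_ib_i')/\det G=1-b_i'G^{-1}b_i .$$

For the inequality, a change of basis reduces to $G=I$. Let $A_0=(\Lambda,z)$, and let $A$ be $A_0$ with the row $(\beta',0)$ appended. When $\Lambda_J$ is invertible, the minor of $A$ on the rows $J$ and the last row is $-\det(\Lambda_J)\,c_J'z_J$. With $x=\Lambda'z$, Cauchy–Binet gives

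$$E(c_J'z_J)^2\le\det(A'A)-\det(A_0'A_0)=|\beta|^2(|z|^2-|x|^2)+(\beta'x)^2\le|\beta|^2|z|^2 .\qquad∎$$

The last lemma is the standard bound for exponential weights (Cesa-Bianchi and Lugosi, 2006, Chapter 3).

**Lemma 3.** *Under Assumption 2, every regression $\phi$ satisfies*

$$\|\widehat y-\mu\|\le\big\|[\phi]_B-[\mu]_B\big\|+\sqrt{8B^2\log(1/\pi_0(\phi))/T}+3\tau .$$

*Proof.* For $y\in[-B,B]$, the function $x\mapsto\exp\{-(y-x)^2/(8B^2)\}$ is concave on $[-B,B]$. In period $t$, the sum of the weights (7) is therefore multiplied by at most $\exp\{-([y_{t+1}]_B-\widehat y_{t+1})^2/(8B^2)\}$. Comparing the final sum with the final weight of $\phi$ gives

$$\sum_t([y_{t+1}]_B-\widehat y_{t+1})^2\le\sum_t([y_{t+1}]_B-[\phi_t]_B)^2+8B^2\log(1/\pi_0(\phi)).$$

Put $\bar\mu_t=E([y_{t+1}]_B\mid\mathscr F_t)$. Taking expectations,

$$\|\widehat y-\bar\mu\|^2\le\|[\phi]_B-\bar\mu\|^2+8B^2\log(1/\pi_0(\phi))/T .$$

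By Jensen's inequality, $\|\bar\mu-\mu\|\le\tau$ and $\|[\mu]_B-\mu\|\le\tau$. The triangle inequality completes the proof. ∎

### A.2 Proof of Proposition 1

Put $\bar\omega=\omega+B^2h$. We always have $\|\widehat y-\mu\|\le2B+\tau$, which implies (8) if $h>16^{-4}$. Assume that $h\le16^{-4}$, and consider the run of Step 1 with

$$K=\max\big\{16,\ \lfloor\min(h^{-1/4},\delta^{-1/3})\rfloor\big\}.$$

Then $K^4h\le1$, $K\le n$, and

$$K^{-1}+K^2\delta\le C(h^{1/4}+\delta^{1/3}+\delta). \tag{A1}$$

**(a) The groups are representative.** Let $S_k=S\cap I_k$ and $H_k=\sum_{i\in S_k}\lambda_i\lambda_i'/\sigma_i^2$. Let $\mathcal E$ be the event that

$$\tfrac12K^{-2}H\preceq H_k\preceq2K^{-2}H,\qquad k=1,\dots,K .$$

We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). It implies that a sum of independent positive semidefinite $r\times r$ matrices, each of norm at most $h$ and with total mean $aI$, has all its eigenvalues in $[a/2,2a]$ except with probability $2r\exp\{-a/(8h)\}$.

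Apply this to $H^{-1/2}H_kH^{-1/2}$, and put $x=1/(K^2h)$. Since $x\ge K^2$, we have $x^3\ge K^2/h$. Hence

$$P(\mathcal E^c)\le2rK\exp(-x/8)\le CKx^{-3}\le Ch/K. \tag{A2}$$

Until part (e), fix groups for which $\mathcal E$ holds. Then $H_0\succeq(1-2/K)H$.

**(b) The true candidate.** An invertible linear change of the factors leaves $\omega$ and $h$ unchanged. Choose one so that $H=(K^2/4)I$ and $\beta$ is a multiple of the first coordinate vector. In these coordinates,

$$|\beta|^2=K^2\omega/4,\qquad|\lambda_i|^2\le K^2h/4,\qquad\tfrac18I\preceq H_k\preceq\tfrac12I\quad(k\ge1).$$

By Assumption 3, $|\beta|\le M^3$, and $\|f\|$ and all parameters remain bounded by $M^C$.

For $i\in S_0$, let $w_i=H_0^{-1}\lambda_i/\sigma_i^2$, so that $\sum_{S_0}w_i\lambda_i'=I$. Take $S_\theta=S$ and $r_\theta=r$. Obtain $\bar a_i$ by rounding $a_i$. Obtain $b_i$ by rounding $w_i$ for $i\in S_0$, and by rounding $\lambda_i$ for the other $i\in S$. All entries are rounded toward zero to $\lceil CL\rceil$ binary places. For any choice of $D_1,\dots,D_K$,

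$$\log(1/\pi_0(\theta))\le CnL. \tag{A3}$$

For $k\ge1$, let $\Lambda_k$ have rows $b_i'$, $i\in S_k$. Let $\mathbf s_k$ and $\mathbf v_k$ collect the series $s_i$ and $v_i$ of Lemma 1 over $i\in S_k$. Put $u_k=\widetilde f^{\,\theta}_k-f$. Then

$$\mathbf v_k=\Lambda_ku_k+\mathbf d_k,$$

where $\mathbf d_k$ has entries $(\bar a_i-a_i)'Z_i+(b_i-\lambda_i)'f$. With enough binary places, and with $\varepsilon=M^{-4}$,

$$\Big\|u_1-\sum_{i\in S_0}w_ie_i\Big\|\le\varepsilon,\qquad\sum_{k=1}^K\|\mathbf d_k\|^2\le\varepsilon^2,\qquad\frac{\underline\sigma^2}{16}I\preceq\Lambda_k'\Lambda_k\preceq I. \tag{A4}$$

None of these three bounds involves the matrices $D_k$.

By Assumption 1, the shocks in $S$ are uncorrelated within a period. The second moment matrix of $\sum_{S_0}w_ie_{i,t}$ is thus at most $H_0^{-1}\preceq(1-2/K)^{-1}H^{-1}$. It follows that

$$\|u_1\|\le C/K,\qquad\|\beta'u_1\|\le(1+2/K)\sqrt\omega+1/T. \tag{A5}$$

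**(c) In some group, the fitted values agree with the candidate.** We use an energy argument of the kind familiar from boosting and multicalibration (Hébert-Johnson, Kim, Reingold, and Rothblum, 2018).

The fitted values do not depend on which candidate we choose to analyze. The series $u_k$ and $\mathbf s_k$ depend on the matrices only through $D_1,\dots,D_{k-1}$. We can therefore choose these matrices in turn. Set a diagonal entry of $D_k$ to one exactly when the corresponding coordinate of $u_k-\frac12\Lambda_k'\mathbf s_k$ has a smaller norm $\|\cdot\|$ than that of $u_k$. This choice depends on the groups and the law of the data, and not on the realized data.

By (6), the norm of every coordinate of $u_k$ is nonincreasing in $k$. Since $\beta$ lies along the first coordinate,

$$\|u_k\|\le\|u_1\|,\qquad\|\beta'u_k\|\le\|\beta'u_1\|. \tag{A6}$$

Moreover, by (A4),

$$\|u_{k+1}\|^2\le\big\|u_k-\tfrac12\Lambda_k'\mathbf s_k\big\|^2\le\|u_k\|^2-\langle\mathbf s_k,\Lambda_ku_k\rangle+\tfrac14\|\mathbf s_k\|^2 .$$

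Together with $\langle\mathbf s_k,\mathbf d_k\rangle\le\frac18\|\mathbf s_k\|^2+2\|\mathbf d_k\|^2$, this gives

$$\langle\mathbf s_k,\mathbf v_k\rangle\le\|u_k\|^2-\|u_{k+1}\|^2+\tfrac38\|\mathbf s_k\|^2+2\|\mathbf d_k\|^2 .$$

We also have $\|\mathbf v_k\|^2\le2\|u_1\|^2+2\|\mathbf d_k\|^2$. Insert both bounds in Lemma 1 and sum the telescoping terms. By $\gamma=1/K$ and (A3)–(A5),

$$\frac18\sum_{k=1}^K\|\mathbf s_k\|^2\le5\|u_1\|^2+3\varepsilon^2+CK\delta\le C(K^{-2}+K\delta).$$

Hence some group $k$ satisfies

$$\|\mathbf s_k\|^2\le C(K^{-3}+\delta). \tag{A7}$$

**(d) A short regression reproduces the candidate.** Apply Lemma 2 to this $\Lambda_k$. By (A4),

$$\beta'(\Lambda_k'\Lambda_k)^{-1}\beta\le CK^2\omega,\qquad P(i\in J)\le CK^2h .$$

Averaging over $J$ and using (A7), we find a set $J\subseteq S_k$ of size $r$ and coefficients $c=(c_j)_{j\in J}$ such that $\sum_Jc_jb_j=\beta$ and

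$$\|c's_J\|^2+B^2\|s_J\|^2\le CK^2\bar\omega\,\|\mathbf s_k\|^2\le C\bar\omega\,(K^{-1}+K^2\delta). \tag{A8}$$

The vectors $b_j$ have $O(L)$ binary places, so their nonzero determinant is at least $M^{-C}$ in absolute value. Cramer's rule gives $|c|\le M^C$. Round $\alpha$ and $c$ to $O(L)$ binary places, and define

$$\phi_t=\bar\alpha+\sum_{j\in J}\bar c_j\big(\widehat X_{j,t}-\bar a_j'Z_{j,t}\big),\qquad\phi_t^*=\bar\alpha+\sum_{j\in J}\bar c_j\big(b_j'\widetilde f^{\,\theta}_{k,t}-s_{j,t}\big).$$

Then $\phi$ is a regression of Step 2, and $\log(1/\pi_0(\phi))\le CL$.

If $|s_{j,t}|<1$ for all $j\in J$, there is no clipping in (4) for these terms, and $\phi_t=\phi^*_t$. Otherwise $|s_{J,t}|\ge1$. In both cases,

$$\big|[\phi_t]_B-[\phi_t^*]_B\big|\le2B|s_{J,t}| .$$

Without the last rounding, $\phi^*$ would equal $\mu+\beta'u_k-c's_J$. Since $\|\widetilde f^{\,\theta}_k\|\le M^C$, the rounding can be made to change $\phi^*$ by at most $1/T$ in norm. By (A5), (A6), and (A8),

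$$\begin{aligned}\big\|[\phi]_B-[\mu]_B\big\|&\le\|\beta'u_k\|+\|c's_J\|+2B\|s_J\|+1/T\\&\le\sqrt\omega+C\sqrt{\bar\omega\,(K^{-1}+K^2\delta)}+2/T .\end{aligned}$$

**(e) Conclusion.** Since $h\ge1/n$, we have $T^{-2}\le B^2L/T\le\bar\omega\delta$. On $\mathcal E$, Lemma 3 therefore gives

$$\|\widehat y-\mu\|\le\sqrt\omega+C\sqrt{\bar\omega\,(K^{-1}+K^2\delta)}+3\tau .$$

Off $\mathcal E$, use the bound $2B+\tau$. By Minkowski's inequality and (A2), averaging over the groups adds at most $2B\sqrt{P(\mathcal E^c)}\le C\sqrt{\bar\omega/K}$. Now (A1) gives (8). ∎

### A.3 Proof of Proposition 2

The claim is trivial if $T<L$. Otherwise, put

$$k=\big\lfloor\min\{n^{1/(2D+1)},(T/L)^{1/(2D+3)}\}\big\rfloor,\qquad m=k^{2D+1}\le n .$$

Apply Lemma 2 to the loadings on $S$, and pad $c_J$ with zeros to a vector in $\mathbb R^n$. Then $Ec_Jc_J'\preceq(C_0/n)I$, so $|Ec_J|^2\le C_0/n$ and $E|c_J|^2\le C_0$. Averaging $m$ independent draws shows that there is a vector $w$ with at most $rm$ nonzero entries such that $\sum_Sw_i\lambda_i=\beta$ and $|w|^2\le2C_0/m$.

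Let $A$ be the filter that averages lags $1,\dots,k$, and put $\Phi=(1-A)^D$. We can write $1-A=Q\Delta$ and $\Phi=1-\Psi A$. The absolute coefficients of the filters $Q$ and $\Psi$ sum to at most $k$ and $2^D$, respectively.

Let $\phi_t=\alpha+\Phi\sum_Sw_iX_{i,t}$. The filter $\Phi$ removes constants, so for $t>Dk$,

$$\phi_t-\mu_t=-\Psi A(\beta'f_t)+Q^Dw'\Delta^De_t .$$

The second moment of this difference is at most $C(1/k+k^{2D}/m)\le C/k$. After clipping, the first $Dk$ periods contribute at most $4B^2Dk/T$.

The combination $\phi$ has at most $Ck^{2D+2}$ terms. Rounding each coefficient to $O(L)$ binary places changes it by at most $1/T$ in norm. Lemma 3 yields

$$\mathcal R\le C\big(1/k+B^2k^{2D+2}L/T+\tau^2\big)\le C\big(B^2/k+\tau^2\big).\qquad∎$$

### A.4 Proof of Proposition 3

In both constructions, $y_{t+1}=f_t$.

For the first bound, let the $f_t$ be i.i.d. with density $\frac{15}{16}(1-x^2)^2$ on $[-1,1]$, whose Fisher information is $10$. Take independent standard normal shocks, and set the other predictors to zero. The past is independent of $f_t$, and $X_t$ carries Fisher information $n\lambda^2=1/\omega$ about it. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk below by the reciprocal of the sum of the two informations. This is $\omega/(1+10\omega)$.

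For the second bound, we adapt the masking idea of list-decoding lower bounds (Diakonikolas, Kane, and Stewart, 2018). Put

$$j=\Big\lceil\frac6{1-\nu}\Big\rceil,\qquad\rho=N^{-(1-\nu)/2},\qquad d^2=\min\Big\{1,\frac{2\log N}{j^2T\lambda^2}\Big\}.$$

Let $f=(f_1,\dots,f_T)$ have independent entries that are uniform on $\{-d,d\}$. Let $P_f$ and $P_0$ be the densities of the normal laws on $\mathbb R^T$ with identity covariance and means $\lambda f$ and $0$. Since $(x-1)_+\le x^j$ for $x\ge0$,

$$\varepsilon:=\int(\rho P_f-P_0)_+\le\rho^j\int(P_f/P_0)^jP_0=\rho^j\exp\{j(j-1)T\lambda^2d^2/2\}\le N^{-2}.$$

The function $Q_f=(P_0-\rho P_f)_+/(1-\rho+\varepsilon)$ is a density. The mixture $\rho P_f+(1-\rho)Q_f$ is at most $P_0+(\rho P_f-P_0)_+$. It is therefore within total variation distance $\varepsilon$ of $P_0$.

Mark each predictor with probability $\rho$, independently of the others and of $f$. Given $f$ and the marks, draw the paths of the predictors independently, from $P_f$ if marked and from $Q_f$ if not. The joint law of $f$ and the panel is within total variation distance $1/N$ of one under which they are independent. Under independence, $\widehat y_{t+1}f_t\le0$ with probability at least $1/2$. Hence, in our construction,

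$$P(|\widehat y_{t+1}-f_t|\ge d)\ge\tfrac12-\tfrac1N\qquad\text{for every }t .$$

The expected number of marks is $N^{(1+\nu)/2}$. For large $N$, there are at least $n$ marks with probability at least $7/8$. Conditional on any such set of marks, the law belongs to $\mathcal C$, with $S$ equal to any $n$ marked predictors. Thus

$$\mathcal R^*\ge d^2\big(\tfrac12-\tfrac1N-\tfrac18\big)\ge d^2/4 .$$

Since $1/\lambda^2=n\omega$, this is the second bound. ∎

### A.5 Proof of Proposition 4

The construction encodes a polynomial by its restrictions to lines, as in low-degree testing (Rubinfeld and Sudan, 1996).

Let $\mathbb F$ be the field with $q$ elements. There are $n$ pairs $(x,v)\in\mathbb F^m\times\mathbb F^m$. For a real function $w$ on $\mathbb F^m$, define $Aw\in\mathbb R^n$ by

$$(Aw)(x,v)=\sum_{j\in\mathbb F}w(x+jv).$$

For a uniform pair $(x,v)$, the points $x+jv$ are uniform and pairwise independent. Hence $|Aw|^2=q^{m+1}|w|^2$ whenever $w$ has mean zero. Let $\Pi$ be the centering projection, and put $\kappa=q^{-(m+1)/2}$. Then $\kappa^2A\Pi A'$ is an orthogonal projection.

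Independently in each period, draw three independent objects:

- a standard normal variable $g$;
- independent standard normal variables $W(z,c)$ for $z\in\mathbb F^m$ and $c\in\mathbb F$;
- a centered normal vector $\zeta\in\mathbb R^n$ with covariance $I-\kappa^2A\Pi A'$.

Index the predictors by triples $(x,v,u)$, where $u$ is a univariate polynomial over $\mathbb F$ of degree at most $m$. There are $N=q^{3m+1}$ triples. Set

$$X_{(x,v,u)}=g+\kappa\sum_{j\in\mathbb F}W\big(x+jv,\,u(j)\big)+\zeta_{(x,v)} .$$

The family of laws is indexed by the multilinear polynomials $P$ in $m$ variables over $\mathbb F$. There are $q^{2^m}=q^q$ of them. Let $S_P$ consist of the $n$ triples in which $u$ is the restriction $j\mapsto P(x+jv)$. Put $W_P(z)=W(z,P(z))$, and let $\overline W_P$ be its average over $z$. On $S_P$, the predictors equal $f^P+e$, where

$$f^P=g+\kappa q\,\overline W_P,\qquad e=\kappa A\Pi W_P+\zeta .$$

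The vector $e$ is standard normal and independent of $f^P$, and $\operatorname{var}(f^P)=1+q/n$. Under law $P$, let $y_{t+1}=f_t^P+\epsilon_{t+1}$ with fresh standard normal noise. This proves the first part.

By the Schwartz–Zippel lemma, distinct $P$ and $P'$ agree on at most a fraction $m/q\le1/2$ of the points. The quantity $E(f^P-f^{P'})^2$ equals $2q/n$ times the fraction on which they disagree. Therefore

$$q/n\le E(f^P-f^{P'})^2\le2q/n .$$

Reveal $(g,W,\zeta)$ to the forecaster in every period. Their law does not depend on $P$. The Kullback–Leibler divergence between any two laws of the data is then at most $\frac T2\cdot\frac{2q}n=q$. By Fano's inequality, any estimator of a uniformly drawn $P$ errs with probability at least

$$1-\frac{q+\log2}{q\log q}\ge\frac12 .$$

Given the past and the forecaster's randomization, $\widehat y_{t+1}$ is a function of the current $(g,W,\zeta)$. Estimate $P$ by the polynomial whose $f^P$ is closest to this function in mean square. When the estimate is wrong, the mean squared distance from the function to the true $f^P$ is at least $q/(4n)$. The average of $\mathcal R$ over $P$ is thus at least $q/(8n)=q/(8T)$. Finally, $\log_2N=m(3m+1)\le4m^2$. ∎

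### A.6 Proof of Proposition 5

The reduction is in the style of Berthet and Rigollet (2013). Suppose that such a forecast exists. Consider a $T\times(N+1)$ matrix of signs whose planted block, if present, has $k=\lfloor T^{(1-\varepsilon)/2}\rfloor$ rows and $T+1$ columns. These sizes lie in the conjectured hard range.

For each column $j$, run the forecast with entry $(t,j)$ as $y_{t+1}$ and the rest of row $t$ as $X_t$. Compute

$$U_j=\sum_{t=1}^T\big(2\widehat y_{t+1}y_{t+1}-\widehat y_{t+1}^2\big).$$

Declare that a block is present if $\max_jU_j\ge k/2$. This test runs in polynomial time.

Without a block, each $y_{t+1}$ is a fair sign that is independent of the forecaster's information. Since $\cosh x\le\exp(x^2/2)$, we have $E\exp(U_j/2)\le1$. The test errs with probability at most $(N+1)\exp(-k/4)$, which tends to zero.

With a block, condition on its position and let $j$ be one of its columns. Let $f_t$ be the indicator that row $t$ belongs to the block. The other $T$ columns of the block form a set $S$ for which the law lies in $\mathcal C$. Since $f_t\epsilon_{t+1}=0$,

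$$U_j=k-\sum_t(\widehat y_{t+1}-f_t)^2+2\sum_t(\widehat y_{t+1}-f_t)\epsilon_{t+1}.$$

The first sum has mean at most $T^{1/2-\varepsilon}=o(k)$. The second sum has mean zero and variance at most $T^{1/2-\varepsilon}$. Hence $U_j/k\to1$ in probability. Both error probabilities tend to zero, which contradicts the conjecture. ∎
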